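# Safe Learning of Lifted Action Models from Approximately Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe model-free planning, an agent uses past trajectories to produce plans that cannot fail. Known sample guarantees require states to be described by the domain's own fluents. We study deterministic lifted STRIPS domains whose fluents are never named, counted, or observed. The agent sees each action with its arguments, which are distinct objects, and a $d$-dimensional feature vector for each short tuple of objects. Every fluent is assumed to equal an unknown linear function of these vectors, up to a known worst-case error $\gamma$.

We prove that safe planning has a phase transition at $\gamma\approx d^{-1/2}$. For fixed $\alpha>0$, large $d$, and $\gamma\le d^{-1/2-\alpha}$, a number of trajectories linear in $d$ suffices, as it does for exact features. This number does not depend on plan length or on the number of objects or fluents. For $\gamma\ge d^{-1/2+\alpha}$, every safe planner needs $\exp(\Omega(d^{2\alpha}))$ trajectories in the worst case. The learner that reaches the threshold uses a coNP test to check plans. For bounded norms and $\gamma$ below $d^{-3}$ by a logarithmic factor, we also give a polynomial-time learner. Its model corrects its own numerical errors and is safe for plans of any length.

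## 1 Introduction

A classical planner needs a vocabulary of fluents and a model of how actions use and change them. Both are hard to write by hand. Learning them from data is attractive, but an incorrect model produces plans that fail, and some applications cannot tolerate failure.

Stern and Juba (2017) introduced *safe model-free planning* for such applications. The agent receives successful trajectories and may decline a new problem, but any plan it returns must work. Juba, Le, and Stern (2021) gave the Safe Action Model (SAM) learning algorithm for lifted domains. It declines rarely after a number of trajectories that is independent of the number of objects.

SAM learning assumes that the vocabulary is supplied and that every state is translated into it. Methods that learn from images avoid this assumption (Asai and Muise 2020; Ajith and Chamzas 2026), but their plans can fail. We ask whether safety can be kept when the symbols are taken away.

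Some link between observations and fluents is necessary. We use the one tested by *linear probes* (Alain and Bengio 2016): each fluent can be recovered by a linear function of a feature vector, with error at most $\gamma$. The learner knows that such probes exist. It is given neither the probes nor any labels from which to fit them. The features may also contain arbitrary irrelevant information.

There are two difficulties. First, the data need not identify the fluents, and a safe plan must respect every predicate that could be one. Second, errors accumulate. A model that predicts one step almost exactly can drift from "false" to "true" over a long plan, and an offline planner has no intermediate observations with which to correct it.

Our results are summarized below. Here $N$ counts the tuples of action parameters to which a fluent could be attached, $\epsilon$ is the permitted probability of declining, and the confidence is fixed.

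| Probe error | Trajectories | Computation | Result |
|---|---|---|---|
| $\gamma=0$ | $O(Nd/\epsilon)$ | polynomial | Theorem 1 |
| $\gamma\le c/(d^3\log 2Wd)$ for a constant $c>0$, feature norms $\le1$, probe norms $\le W$ | $O(Nd^3\log(2Wd)/\epsilon)$ | polynomial | Theorems 2, 3 |
| $\gamma\le d^{-1/2-\alpha}$, $d\ge d_0(\alpha)$ | $O_\alpha(Nd/\epsilon)$ | coNP test | Theorem 4 |
| $\gamma\le(32d\log_2 2d)^{-1/2}$ | $O(Nd\log(2d)/\epsilon)$ | coNP test | Theorem 4 |
| any $\gamma<1/2$, with $3\le N\le 2^{d/2-2}$ | $\Omega(N\max\{d,e^{\gamma^2d/8}\}/\epsilon)$ in the worst case | unrestricted | Theorem 5 |

The computation column refers to learning and to checking a plan. Searching for a plan is still a planning problem.

These bounds locate the largest error that permits polynomial sample complexity to within a factor $O(\log d)$. A polynomial factor below that point, the error costs only a constant factor in data, however long the plans are. The reason is that fluents are integers. We show that all Boolean predicates close to a $d$-dimensional space lie *exactly* in a space of slightly larger dimension, where nothing drifts.

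## 2 Background and Problem Definition

### 2.1 Lifted Actions, Slots, and Tables

The agent knows the lifted actions $\mathcal A$, their arities, and a bound $r$ on the arity of fluents. The finite set of lifted fluents is unknown. Types are treated as static unary fluents.

For a set of objects $O$, a *tuple* is a sequence of at most $r$ objects, possibly empty. A state $s$ assigns a bit $s(F,t)$ to each fluent $F$ and tuple $t$. This bit is $0$ when the length of $t$ is not the arity of $F$. Grounded domains are the case $r=0$.

A grounded action is a pair $\langle A,\beta\rangle$, where $\beta$ binds the parameters of $A$ to objects. We adopt the injective binding assumption of Juba, Le, and Stern: in all plans, observed or generated, $\beta$ is injective.

A *slot* is a pair $(A,q)$, where $q$ is a sequence of at most $r$ parameters of $A$. The action $\langle A,\beta\rangle$ *touches* the tuple $\beta(q)$ through that slot. By injectivity, it touches each tuple through at most one slot. We add one special slot $\bot$ for checking goals. With $0^0=1$, the number of slots is
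$$N=1+\sum_{A\in\mathcal A}\sum_{j=0}^r \mathit{arity}(A)^j .$$

A *table* $\tau$ assigns values $\mathit{pre}(\sigma),\mathit{eff}(\sigma)\in\{0,1,*\}$ to every slot $\sigma$, where $*$ means "none". Both values are $*$ at $\bot$. A lifted STRIPS model, with negative preconditions allowed, consists of one table $\tau_F$ per fluent. Untouched tuples keep their values.

For example, take the action $\mathit{Move}(tr,from,to)$. The table of $\mathit{at}$ has precondition $1$ and effect $0$ at $(tr,from)$, and effect $1$ at $(tr,to)$.

### 2.2 Observations and Probes

Fix a known $\gamma\in[0,1/2)$. A vector $w\in\mathbb R^d$ *reads* $y\in\mathbb R^d$ as the bit $b$ if $|w\cdot y-b|\le\gamma$. It reads $y$ as at most one bit, and it may read it as neither.

**Definition 1 (Environment).** A *$\gamma$-environment* is a lifted STRIPS domain together with a probe $w_F\in\mathbb R^d$ for each fluent $F$. An *observation* of a state $s$ is any map $x$ from tuples to $\mathbb R^d$ such that $w_F$ reads $x(t)$ as $s(F,t)$ for all $F$ and $t$.

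Observations may otherwise be adversarial. In particular, the features of an untouched tuple may change. Using separate coordinates for each tuple length ensures that probes read $0$ on tuples of the wrong length.

Symbolic states are the special case in which $x(t)$ lists truth values and $\gamma=0$. Another example is an unknown invertible linear mixture of truth values and arbitrary nuisance variables, followed by a small perturbation.

### 2.3 Problems and Trajectories

A *problem* is $P=\langle O,x_I,G\rangle$. Here $x_I$ is an observation of the initial state, and $G$ is an observation of some state $s_G$, restricted to a set of tuples $\operatorname{dom}G$. A plan *solves* $P$ if it is applicable and its final state agrees with $s_G$ on every fluent of every tuple in $\operatorname{dom}G$.

A *trajectory* consists of a problem $P$, a plan $\pi=(a_1,\dots,a_H)$ that solves it, and observations $x_0=x_I,x_1,\dots,x_H$ of the states visited. Different trajectories may use different objects.

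**Definition 2 (Safe learning from features).** A learner maps a list of trajectories to a *validator*, which accepts or rejects pairs $(P,\pi)$. The learner is *safe* if, in every $\gamma$-environment and for every training list, each accepted plan solves its problem. Given a distribution $\mathcal D$ over trajectories, the *miss rate* of a validator is the probability that it rejects the pair $(P,\pi)$ of a fresh trajectory.

Safety applies to every problem of the environment, including those outside the support of $\mathcal D$. If the miss rate is at most $\epsilon$, then trying plans in order of length solves a fresh problem with probability at least $1-\epsilon$, using a plan no longer than the demonstrator's. Statements about running time assume rational inputs.

## 3 Conservative Planning with Exact Probes

### 3.1 Inference Rules

Fix a trajectory and a tuple $t$. Let $i_1<i_2<\cdots$ be the times at which $t$ is touched, through slots $\sigma_1,\sigma_2,\dots$. Put $y_0=x_I(t)$ and $y_j=x_{i_j}(t)$. If $t\in\operatorname{dom}G$, append the slot $\bot$ and the vector $G(t)$.

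The resulting sequence $y_0,\sigma_1,y_1,\dots,\sigma_k,y_k$ is the *track* of $t$, and each triple $(y_{j-1},\sigma_j,y_j)$ is a *step*. The *word* $\sigma_1\cdots\sigma_k$ depends only on $(P,\pi)$, so it is also defined for a plan that has not been executed.

For a table $\tau$, let $\mathit{next}_\sigma(b)$ be $b$ if $\mathit{eff}(\sigma)=*$, and $\mathit{eff}(\sigma)$ otherwise. The STRIPS rules for the values $b,b'$ before and after slot $\sigma$ are
$$b=\mathit{pre}(\sigma)\ \text{ if }\mathit{pre}(\sigma)\ne *,\qquad b'=\mathit{next}_\sigma(b).\tag{1}$$
These are homogeneous linear equations in $(1,b,b')$.

**Definition 3 (Candidates).** A *candidate* is a pair $(w,\tau)$ of a vector and a table.

- It is *consistent* with a trajectory if $w$ reads every vector of every track, and the readings satisfy (1) at every step.
- It *fits* $P$ if $w$ reads every vector $x_I(t)$ and $G(t)$.
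- A candidate that fits $P$ *approves* $(P,\pi)$ if, for each tuple $t$, there are real numbers $b_0,\dots,b_k$ that satisfy (1) along the word of $t$, where $b_0$ is the reading of $x_I(t)$ and, if $t\in\operatorname{dom}G$, $b_k$ is the reading of $G(t)$.

In the last item, (1) forces the $b_j$ to be the bits obtained by simulating the table. The STRIPS semantics therefore gives the following.

**Observation 1.** Every real candidate $(w_F,\tau_F)$ is consistent with every trajectory and fits every problem. A plan $\pi$ solves $P$ if and only if every real candidate approves $(P,\pi)$.

When $\gamma=0$, the linearity of (1) lets us reason about all candidates at once. Let $L_\sigma$ be the span of the vectors $(1,y,y')$ over all training steps $(y,\sigma,y')$. The *span validator* accepts $(P,\pi)$ if, for each tuple $t$ with word $\sigma_1\cdots\sigma_k$, there are vectors $z_0,\dots,z_k$ such that
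$$z_0=x_I(t),\qquad (1,z_{j-1},z_j)\in L_{\sigma_j}\ \ (1\le j\le k),\qquad z_k=G(t)\text{ if }t\in\operatorname{dom}G .$$

### 3.2 Theoretical Analysis

All our upper bounds use the next lemma. Its argument comes from Littlestone (1989) and Aden-Ali et al. (2023). Call a learner *monotone* if appending a trajectory never causes an accepted pair to be rejected.

**Lemma 1.** Suppose a monotone learner satisfies one of the following for all lists of trajectories from an environment.

(a) At most $S$ trajectories in the list are rejected by the validator learned from their predecessors.

(b) The learner ignores order, and at most $S$ trajectories in the list are rejected by the validator learned from all the others.

Then $m\ge 7(S+\ln(2/\delta))/\epsilon$ independent trajectories from any $\mathcal D$ give miss rate at most $\epsilon$ with probability at least $1-\delta$.

*Proof.* Let $\mu_i$ be the miss rate after $T_1,\dots,T_i$. Let $X_i$ indicate that $T_i$ is rejected given its predecessors. All sums below range over $\lfloor m/2\rfloor<i\le m$, so $\sum 1/i\le1$.

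Put $c=1-1/e$. Given the past, $e^{-X_i}$ has expectation $1-c\mu_{i-1}\le e^{-c\mu_{i-1}}$. Hence $\mathbb E\exp\sum(c\mu_{i-1}-X_i)\le1$. By Markov's inequality and monotonicity, with probability at least $1-\delta/2$,
$$cm\mu_m/2\le \textstyle\sum X_i+\ln(2/\delta).$$

In case (a), $\sum X_i\le S$. In case (b), condition on the multiset $\{T_1,\dots,T_i\}$ and on $T_{i+1},\dots,T_m$. This fixes $X_{i+1},\dots,X_m$ and leaves $T_i$ uniform in the multiset, so $X_i=1$ with probability at most $S/i$. Taking these conditional expectations in turn gives $\mathbb E\exp\sum X_i\le e^{(e-1)S}$.

In both cases, $\sum X_i\le(e-1)S+\ln(2/\delta)$ with probability at least $1-\delta/2$. Together the two bounds give $m\mu_m\le 2eS+(4/c)\ln(2/\delta)\le7(S+\ln(2/\delta))$. ∎

**Theorem 1.** For $\gamma=0$, the span validator is safe and can be built and evaluated in polynomial time. With probability at least $1-\delta$, its miss rate is at most $\epsilon$ after $m\ge7(N(2d+1)+\ln(2/\delta))/\epsilon$ trajectories.

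*Proof.* Building and evaluating the validator amount to solving linear systems.

For a real fluent $F$, equations (1) with $b=w_F\cdot y$ and $b'=w_F\cdot y'$ hold on the generators of $L_\sigma$, and hence on all of $L_\sigma$. For an accepted plan, the numbers $b_j=w_F\cdot z_j$ thus show that $F$ approves. Safety follows from Observation 1.

The learner is monotone. A rejected trajectory has a step outside the corresponding span, since otherwise its own vectors could serve as the $z_j$. Each rejection therefore increases $\sum_\sigma\dim L_\sigma$, which is at most $N(2d+1)$. Apply Lemma 1(a). ∎

## 4 Conservative Planning with Approximate Probes

When $\gamma>0$, equations (1) hold only approximately, and chaining them accumulates error. We would like to round every fluent after every step, but we do not know the probes.

The polynomial $p(u)=3u^2-2u^3$ provides a substitute. Since $p(u)=u^2(3-2u)$ and $p(1-u)=1-p(u)$, for every bit $b$,
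$$|u-b|\le\eta\le\tfrac12\quad\Longrightarrow\quad|p(u)-b|\le4\eta^2.\tag{2}$$
Moreover, for every $w$, the value $p(w\cdot z)$ is a linear function of
$$\Psi(z)=(1,\ z\otimes z,\ z\otimes z\otimes z)\in\mathbb R^D,\qquad D=1+d^2+d^3 .$$
A regression on $\Psi(z)$ can therefore round all the unknown fluents simultaneously.

### 4.1 Self-Correcting SAM Learning

Throughout this section, all observed vectors have Euclidean norm at most $1$, and all probes have norm at most a known integer $W\ge1$. Let $C$ be the least positive integer such that $\kappa=C^2$ satisfies
$$\kappa>D\log_2(2^{22}W^6\kappa^5).\tag{3}$$
Then $\kappa=O(d^3\log 2Wd)$. Set $\eta=1/(32C)$ and $\lambda=(\eta/(16W^3))^2$, so that $1/\lambda=2^{18}W^6\kappa$.

Each slot has a list of entries $(f_j,y_j)\in\mathbb R^D\times\mathbb R^d$ and a matrix $V=\lambda I+\sum_jf_jf_j^\top$. The list *covers* $f$ if $f^\top V^{-1}f\le1$. Its *prediction* for a covered $f$ is
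$$\textstyle\sum_jc_jy_j,\qquad c_j=f_j^\top V^{-1}f,$$
with each coordinate rounded toward zero to a multiple of $\eta/(4Wd)$.

The lists define a deterministic action model.

- A model state stores a vector $z(t)$ for every tuple, initially $x_I(t)$.
- An action is applicable if, for every tuple $t$ that it touches, the list of the corresponding slot covers $\Psi(z(t))$. Each such $z(t)$ is then replaced by the prediction.
- The goal holds if the list of $\bot$ covers $\Psi(z(t))-\Psi(G(t))$ for all $t\in\operatorname{dom}G$.

Algorithm 1 trains this model on its own predictions.

```
Algorithm 1: Self-Correcting SAM Learning
 1  make all lists empty and save the model
 2  for each training trajectory:
 3      for each of its tracks y_0, σ_1, y_1, ..., σ_k, y_k:
 4          z ← y_0
 5          for j = 1, ..., k:
 6              if σ_j = ⊥ then f ← Ψ(z) − Ψ(y_j) else f ← Ψ(z)
 7              if the list of σ_j does not cover f:
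 8                  append (f, y_j) to that list;  z ← y_j
 9              else if σ_j ≠ ⊥:
10                  z ← the prediction for f
11      if a list has changed, save the model
12  accept (P, π) iff π solves P in some saved model
```

**Lemma 2.** Every list always has fewer than $\kappa$ entries. If a list covers $f$, then
$$f=\textstyle\sum_jc_jf_j+\xi,\qquad\sum_j|c_j|\le C,\qquad\|\xi\|\le\sqrt\lambda .\tag{4}$$

*Proof.* Put $\xi=\lambda V^{-1}f$. The definition of $V$ gives $f=\sum c_jf_j+\xi$ and
$$\textstyle\sum c_j^2+\|\xi\|^2/\lambda=f^\top V^{-1}f\le1 .$$
By Cauchy–Schwarz, (4) holds for any list with at most $\kappa$ entries. The predictions of such a list have norm at most $C$.

Consider the first moment at which some list reaches $\kappa$ entries. Every $z$ used so far has norm at most $C$, so $\|\Psi(z)\|^2\le3\kappa^3$ and every stored $f_j$ has $\|f_j\|^2\le12\kappa^3$. Appending an uncovered $f$ multiplies $\det V$ by $1+f^\top V^{-1}f>2$. The AM–GM inequality for the eigenvalues of $V$ now gives
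$$2^\kappa\le\det(V/\lambda)\le\Big(1+\frac{12\kappa^4}{D\lambda}\Big)^D\le(2^{22}W^6\kappa^5)^D,$$
which contradicts (3). ∎

**Theorem 2.** Under the norm bounds above, Algorithm 1 saves at most $N\kappa$ models. Learning, applicability tests, successor computations, and goal tests take time polynomial in $N$, $d$, $\log W$, and the input size. With probability at least $1-\delta$, the miss rate is at most $\epsilon$ after $m\ge7(N\kappa+\ln(2/\delta))/\epsilon$ trajectories.

*Proof.* By Lemma 2, at most $N(\kappa-1)$ entries are ever appended. Every $z$ is either an input vector or a grid vector of norm at most $C$. Its bit length therefore does not grow with the plan, and all operations are rational linear algebra of polynomial size.

The learner is monotone because saved models are kept. If processing a trajectory appends nothing, then that processing is a successful simulation of its plan in the latest saved model. So each rejected trajectory appends an entry, and Lemma 1(a) applies. ∎

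### 4.2 Safety Property

**Theorem 3.** Assume the norm bounds above and $\gamma\le1/(128\kappa)$. Any action sequence that is applicable in a saved model is applicable in the real domain. Whatever its length, the resulting model state $z$ and real state $s$ satisfy
$$|w_F\cdot z(t)-s(F,t)|\le\eta\qquad\text{for all }F,t .$$
If the model's goal test succeeds, the real goal holds. In particular, Algorithm 1 is safe.

*Proof.* Fix a real fluent with probe $w$ and table $\tau$. Say that $z$ *represents* a bit $b$ if $|w\cdot z-b|\le\eta$. Observed vectors represent their readings, because $\gamma\le\eta$. Let
$$\theta=(0,\ 3\,w\otimes w,\ -2\,w\otimes w\otimes w).$$
Then $\theta\cdot\Psi(z)=p(w\cdot z)$ and $\|\theta\|\le4W^3$. The residual in (4) thus satisfies $|\theta\cdot\xi|\le\eta/4$.

Call an entry $(f_j,y_j)$ of a slot $\sigma\ne\bot$ *sound* if there are $z_j$ and a bit $b_j$ such that $f_j=\Psi(z_j)$, $z_j$ represents $b_j$, $b_j$ meets $\mathit{pre}(\sigma)$, and $w$ reads $y_j$ as $\mathit{next}_\sigma(b_j)$. Call an entry of $\bot$ sound if $|\theta\cdot f_j|\le8\eta^2$. We first analyze one step, assuming that all entries are sound and that $z$ represents $b$.

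*Action step.* Suppose the list of $\sigma\neq\bot$ covers $\Psi(z)$. Multiplying (4) by $\theta$ and using (2) gives
$$\Big|b-\sum c_jb_j\Big|\le4\eta^2(1+C)+\eta/4\le\eta/2 .$$
The first coordinate of (4) gives $|1-\sum c_j|\le\eta/16$.

If $\mathit{pre}(\sigma)$ is a bit, then every $b_j$ equals it. Hence $|b-\mathit{pre}(\sigma)|\le\eta/2+\eta/16<1$, and $b$ meets the precondition.

The function $\mathit{next}_\sigma$ is either the identity or a constant bit. In both cases the same two estimates give
$$\Big|\mathit{next}_\sigma(b)-\sum c_j\,\mathit{next}_\sigma(b_j)\Big|\le\eta/2 .$$
Replacing each $\mathit{next}_\sigma(b_j)$ by $w\cdot y_j$ adds at most $C\gamma\le\eta/4$. Rounding to the grid adds at most $\eta/4$. So the prediction represents $\mathit{next}_\sigma(b)$.

*Goal step.* Suppose the list of $\bot$ covers $f=\Psi(z)-\Psi(G(t))$, and $w$ reads $G(t)$ as $b_G$. By (4), $|\theta\cdot f|\le8C\eta^2+\eta/4=\eta/2$. By (2), $|b-b_G|\le\eta/2+8\eta^2<1$, so $b=b_G$.

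*Induction.* During training, all entries are sound and $z$ represents the current true value on its track. Indeed, lines 4 and 8 set $z$ to an observed vector, and line 10 is handled by the action step. An entry appended for $\sigma\ne\bot$ is sound because the demonstrated action was applicable. An entry appended for $\bot$ is sound by (2), because the demonstrated plan reached its goal.

Every saved model therefore has only sound entries. A second induction, along any action sequence applicable in that model, applies the action step to every fluent and touched tuple. The goal step proves the last claim. ∎

## 5 Sample Complexity Analysis

We now drop the norm bounds and ask how large $\gamma$ can be.

### 5.1 Below the Threshold

The *version-space validator* accepts $(P,\pi)$ if it is approved by every candidate that fits $P$ and is consistent with all training trajectories. This test is in coNP. A witness for rejection consists of a table and a reading of each vector, and the existence of a suitable $w$ is then a linear program.

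**Theorem 4.** The version-space validator is safe for every $\gamma<1/2$. Suppose an integer $K\ge2$ satisfies
$$K^2d\,(2K\gamma^2d)^{K-1}<1.\tag{5}$$
Then, with probability at least $1-\delta$, its miss rate is at most $\epsilon$ after
$$m\ge\frac7\epsilon\Big(4KNd+\ln\frac2\delta\Big)$$
trajectories. Condition (5) holds in each of the following cases.

1. $\gamma\le d^{-1/2-\alpha}$ for a fixed $\alpha>0$ and sufficiently large $d$, with $K=\lceil1/\alpha\rceil+1$.
2. $\gamma\le(32d\log_2 2d)^{-1/2}$, with $K=\lceil\log_2d\rceil+3$.

Neither the permitted error nor the number of trajectories depends on plan length. The proof has two parts. Lemma 3 turns approximate linear structure into exact linear structure. Lemma 4 extends that structure to the intermediate states of a new plan, which a candidate need not be able to read.

**Lemma 3 (Exact rank).** Assume (5). Let $B$ be a nonsingular $n\times n$ matrix with entries in $\{0,1\}$. If $B$ is entrywise within $\gamma$ of a real matrix of rank at most $d$, then $n<Kd$.

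*Proof.* A nonsingular matrix has nonsingular square submatrices of every smaller size, and these inherit the hypothesis. So it suffices to rule out $n=Kd$.

Let $\nu_1\ge\dots\ge\nu_n$ be the singular values of $B$. Since its entries are bits, $\sum_{j\le d}\nu_j^2\le n^2$. By the Eckart–Young theorem, $\sum_{j>d}\nu_j^2$ is the least squared Frobenius distance from $B$ to a matrix of rank at most $d$. It is therefore at most $\gamma^2n^2$.

The determinant of $B$ is a nonzero integer. Applying AM–GM to the two groups of singular values, and using $K/(K-1)\le2$, we obtain
$$1\le(\det B)^2\le\Big(\frac{n^2}{d}\Big)^{d}\Big(\frac{\gamma^2n^2}{n-d}\Big)^{n-d}\le\Big[K^2d\,(2K\gamma^2d)^{K-1}\Big]^d<1,$$
a contradiction. ∎

**Lemma 4.** Assume (5). In any finite list of trajectories, at most $4KNd$ are rejected by the version-space validator learned from all the others.

*Proof.* Let $R$ be the set of indices of such trajectories. For each $i\in R$, choose a candidate $(w_i,\tau_i)$ that is consistent with every $T_j$ for $j\ne i$, fits the problem $P_i$ of $T_i$, and does not approve its plan.

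*A partial matrix.* Form a matrix $B$ with one row for each $i\in R$. It has one column for each position on a track of a trajectory $T_j$ with $j\in R$, and we call $j$ the *owner* of that column. We use $y$ both for a position and for its vector.

Let $B(i,y)$ be the reading of $y$ by $w_i$, left undefined if there is none. The entry is defined whenever $i$ does not own $y$. It is also defined at the initial and goal positions of $T_i$.

The matrix $(w_i\cdot y)$ has rank at most $d$ and is within $\gamma$ of every defined entry. Choose a largest fully defined nonsingular square submatrix $B[I,J]$, of size $\rho$. By Lemma 3, $\rho<Kd$. Discard the indices in $I$ and the owners of the columns in $J$. This removes at most $2\rho$ indices. Let $R'$ be the set that remains.

*Exact features.* For $i\in R'$ and a position $y$ whose owner is in $R'$, put
$$v(y)=B[I,y]\in\{0,1\}^\rho,\qquad u_i=B[i,J]\,B[I,J]^{-1}.$$
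These are defined because the owner of $y$ is not in $I$, and $i$ owns no column of $J$.

If $B(i,y)$ is defined, then $B[I\cup\{i\},J\cup\{y\}]$ is fully defined and has size $\rho+1$. It is therefore singular. Up to sign, its determinant is $\det B[I,J]\cdot(B(i,y)-u_i\cdot v(y))$. Hence
$$u_i\cdot v(y)=B(i,y)\quad\text{whenever }B(i,y)\text{ is defined}.\tag{6}$$
If $\rho=0$, all defined entries are zero and (6) holds with empty vectors. The left side of (6) exists even at positions that $w_i$ does not read.

*Spanning steps.* For each slot $\sigma$, consider the vectors $(1,v(y),v(y'))$ over all steps $(y,\sigma,y')$ of trajectories indexed by $R'$. Choose a basis of their span from among them, and discard the trajectories that contain the chosen steps. Over all slots, this removes at most $N(2\rho+1)$ further indices.

Suppose that some index $i$ survives. Write $b(y)=u_i\cdot v(y)$. For each slot $\sigma$, equations (1) for $\tau_i$, applied to $b(y)$ and $b(y')$, are homogeneous and linear in $(1,v(y),v(y'))$. The basis steps belong to trajectories other than $T_i$, so these equations hold on them by consistency and (6). By linearity they hold on every step of $T_i$.

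By (6) again, $b(y)$ is the reading of $w_i$ at the initial and goal positions of $T_i$. The numbers $b(y)$ along the tracks of $T_i$ thus show that $(w_i,\tau_i)$ approves its plan. This contradicts the choice of the candidate.

No index survives, so $|R|\le2\rho+N(2\rho+1)\le4KNd$. ∎

*Proof of Theorem 4.* Safety follows from Observation 1. The learner ignores order, and it is monotone because further data can only remove candidates. Lemmas 4 and 1(b) give the sample bound.

In case 1, $2\alpha(K-1)\ge2$. The left side of (5) is then at most $K^2(2K)^{K-1}/d$, which is below $1$ for large $d$.

In case 2, $K\le4\log_2 2d$, so $2K\gamma^2d\le1/4$. Since $d\le2^{K-3}$, the left side of (5) is at most $K^2\,2^{-K-1}<1$. ∎

### 5.2 Above the Threshold

The next bound applies to any planning method, whether or not it learns a model. It holds even if safety is required only with constant probability and only on solvable problems. A *planner* here maps each problem to a plan or declines. Any random choices are fixed when the planner is output.

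**Theorem 5.** Let $0\le\gamma<1/2$, $0<\epsilon\le1/4$, and $n\ge1$, with $\lceil\log_2n\rceil\le d/2-1$. Suppose a possibly randomized algorithm takes $m$ trajectories and outputs a planner. Suppose that for every $\gamma$-environment with $r=0$ and $n+1$ parameterless actions, and for every distribution, the following hold together with probability at least $3/4$:

- the planner returns no invalid plan for any solvable problem;
- it solves a fresh problem with probability at least $1-\epsilon$.

Then
$$m\ge\frac{n}{13\epsilon}\,\max\Big\{\frac d2,\ \big\lfloor e^{\gamma^2d/8}\big\rfloor\Big\}.$$

*Proof.* Let $\ell=\lceil\log_2n\rceil$ and $d'=d-1-\ell\ge d/2$. We need a large set $U$ of unit vectors in $\mathbb R^{d'}$ whose pairwise inner products have absolute value at most $\gamma$.

The standard basis provides $d'$ such vectors. Alternatively, choose $M=\lfloor e^{\gamma^2d'/4}\rfloor$ independent uniform vectors from $\{\pm d'^{-1/2}\}^{d'}$. By Hoeffding's inequality, some pair violates the condition with probability at most $M(M-1)e^{-\gamma^2d'/2}<1$. We may therefore take $|U|\ge\max\{d/2,\lfloor e^{\gamma^2d/8}\rfloor\}$.

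*The environments.* The fluents are a goal bit $g$, $\ell$ static code bits, and a static fluent $h$. Give each $k\in\{1,\dots,n\}$ a distinct code. Observations have the form $(g,\mathit{code},u)$, and the probes of $g$ and the code bits are coordinate vectors. Action $a_k$ requires code $k$ and adds $g$. One more action, $a_0$, requires $h$ and adds $g$.

In environment $E_0$, the probe of $h$ is zero. For each $k$ and $u\in U$, environment $E_{k,u}$ differs in two ways: the probe of $h$ is $(0,0,u)$, and $a_k$ also requires $\neg h$.

Problem $P_{k,u}$ has initial observation $(0,\mathit{code}(k),u)$ and goal $(1,\mathit{code}(k),u)$. In $E_0$, every solution starts with $a_k$. Let $T_{k,u}$ be the one-step trajectory that applies $a_k$ and ends at the goal vector.

In $E_{k,u}$, the fluent $h$ holds at the start of $P_{k,u}$. The problem is solved by $a_0$, and every plan that starts with $a_k$ fails. Every other trajectory $T_{k',u'}$ remains valid in $E_{k,u}$. If $u'\ne u$, the probe reads $h$ as false. If $u'=u$, then $k'\neq k$, and $a_{k'}$ does not test $h$.

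*The distributions.* Let $Q=n|U|$. In $E_0$, give each $T_{k,u}$ probability $4\epsilon/Q$. Put the remaining mass on the trivial trajectory with observation $0$, empty goal, and empty plan. In $E_{k,u}$, use the same distribution, except that the mass of $T_{k,u}$ moves to the trivial trajectory. The two distributions of $m$ samples have total variation distance at most $4\epsilon m/Q$.

In $E_0$, with probability at least $3/4$, the planner solves at least $3/4$ of the $Q$ nontrivial problems. So for some $(k,u)$, it answers $P_{k,u}$ with a plan starting with $a_k$ with probability at least $9/16$. In $E_{k,u}$ that answer is invalid, so it has probability at most $1/4$. Hence $4\epsilon m/Q\ge5/16$, which gives $m\ge Q/(13\epsilon)$. ∎

These domains have $N=n+2$ slots. For fixed confidence and this range of $N$, Theorem 1 and case 1 of Theorem 4 are therefore optimal in the worst case up to constant factors.

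The lower bound is superpolynomial in $d$ as soon as $\gamma^2d/\log d\to\infty$. Taking $n=1$ shows that this already happens with two actions, two fluents, and one-step plans. Dividing the observations by $\sqrt2$ then also meets the norm bounds of Section 4 with $W=2$.

## 6 Related Work

**Safe action model learning.** The framework is due to Stern and Juba (2017) and Juba, Le, and Stern (2021). It has been extended to stochastic effects (Juba and Stern 2022), numeric fluents (Mordoch, Juba, and Stern 2023), partial observability (Le, Juba, and Stern 2024), and conditional effects (Mordoch et al. 2024). In all of these, observations are expressed in the domain's own state variables. Acting only where all consistent hypotheses agree is the reliable learning principle of Rivest and Sloan (1988). Aineto and Scala (2024) apply version spaces to symbolic action models.

**Learning without given symbols.** Asai and Muise (2020) learn propositional models from images. Xi, Gould, and Thiébaux (2024; 2026) learn lifted models from visual traces, given the predicate signatures and some symbolic states. STRIPS-WM (Ajith and Chamzas 2026) has almost our input format in the grounded case. Its guarantees concern agreement with a learned transition graph, rather than the validity of every generated plan. Nath et al. (2026) obtain probabilistic safety for control from pixels by conformal calibration. SIFT (Gösgens, Jansen, and Geffner 2025) invents predicates from action traces, for domains in which every effect changes the state. We know of no earlier distribution-free sample bound for safe STRIPS planning from unlabeled approximate probes.

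**Techniques.** The span validator is an instance of the classical linear closure method (Karr 1976; Helmbold, Sloan, and Warmuth 1992). The coverage test and the determinant potential in Section 4 come from "knows what it knows" regression and linear bandits (Li et al. 2011; Abbasi-Yadkori, Pál, and Szepesvári 2011). The polynomial $p$ is the majority-of-three restoring map of von Neumann (1956). Training a dynamics model on its own predictions was proposed by Talvitie (2014) and by Venkatraman, Hebert, and Bagnell (2015). Section 4 combines these ideas to restore bits whose probes are unknown.

The scale $\gamma\sqrt d$ and the nearly orthogonal vectors of Theorem 5 are familiar from misspecified linear bandits and reinforcement learning (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). The upper bounds for sequential problems in the latter work degrade with the effective horizon. Theorem 4 shows that Boolean fluents permit essentially the same scale with no such loss. For the identity matrix, bounds like Lemma 3 are well known and sharper (Alon 2009). We need a bound for arbitrary Boolean matrices, which integrality of the determinant supplies.

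## 7 Relaxing the Assumptions

The features may be any fixed function of the raw input. For example, if each fluent is approximately a polynomial of degree $k$ in $n$ measurements, the results apply to the $d=\binom{n+k}{k}$ monomials.

A goal literal need not be given as a feature vector. If it has a name, it can be treated as an action with that literal as its precondition and no effects, appended to every plan that must achieve it. Our upper bounds concern acceptance of the demonstrated plan, so they apply with the additional slots counted in $N$.

Small regression error cannot be replaced by correct classification with a constant margin. For $\gamma=1/4$ and $n=1$, the probes in Theorem 5 have such a margin, and exponentially many trajectories are still needed.

Our guarantees require the error bound to hold on every observation. They also require objects to be tracked and action arguments to be observed. The learned models operate on vectors and are not PDDL domains. We have not tested whether existing encoders reach the required accuracy.

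## 8 Conclusion and Future Work

Safe planning in deterministic lifted STRIPS domains does not require the fluents to be identified, provided they are accurately linearly decodable and actions are observed with injective bindings. The necessary accuracy is $d^{-1/2}$ up to logarithmic factors, independently of plan length. A polynomial factor below this threshold, the worst-case number of trajectories has the same order as for exact features. A polynomial factor above it, that number is exponential in a power of $d$.

The main open question is computational. Our polynomial-time learner needs error of about $d^{-3}$, and we do not know whether an efficient learner can reach the statistical threshold. It also remains to close the logarithmic gap between Theorems 4 and 5.
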